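\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\whp}{\textit{whp}}

\begin{document}

\title{Triangle expanders by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsourakakis, Pachocki, and Mitzenmacher
that the random graph $G(n,p)$ with $p=\log n/n^{1/3}$ is a triangle expander
with high probability. Three double counts bound the triangle conductance of
every set in terms of the degrees and codegrees of the graph. In $G(n,p)$ these
are binomial variables, so one application of Chernoff's bound finishes the
proof. There is no tail inequality for dependent variables, no union bound over
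cuts, and no eigenvalue estimate. The same proof covers all
$p\gg\sqrt{\log n/n}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note starts from a simple question: {\em how much do we need to know about
a random graph to be sure that each of its cuts splits many triangles?}
Tsourakakis, Pachocki, and Mitzenmacher \cite{TPM} measure the quality of a
cluster by its triangle conductance, and call a graph a triangle expander when
it has no good cluster in this sense. The main theorem proved in their paper
\cite[Theorem~4]{TPM} says that $G(n,\log n/n^{1/3})$ is a triangle expander with
high probability\footnote{We write \whp\ for ``with probability tending to $1$ as
$n\to\infty$''. Logarithms are natural. Theorem numbers for \cite{TPM} refer to
the arXiv version of February 2017.}.

There appear to be two difficulties: triangles that share an edge are dependent,
and there are exponentially many cuts. Neither has to be faced. It is enough to
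know how many neighbors each vertex has, and how many common neighbors each pair
has.

\spara{Contributions.} The note contains one main proof and two supplements.

\begin{itemize}
\item We prove the triangle expander theorem from three double counts and
Chernoff's bound, for a wider range of $p$ than in \cite{TPM}
(Theorem~\ref{thm:main}).

\item With no further probability, we find the asymptotic triangle conductance
of every set (Proposition~\ref{prop:sharp}).

\item The other principal result of \cite{TPM} is a Cheeger inequality for
triangles, stated there without proof and obtained independently in \cite{BGL}.
We include a self-contained proof (Theorem~\ref{thm:cheeger}). It follows the
classical argument, and its gain is in the constant rather than in simplicity.
\end{itemize}

\noindent The proof of Theorem~\ref{thm:main} uses neither supplement.

\spara{Roadmap.} Section~\ref{sec:related} describes the earlier proofs and the
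ideas we borrow. Section~\ref{sec:foundations} gives the definitions, results,
and proofs, and Section~\ref{sec:concl} discusses the limits of the method.

\spara{Notation.} Graphs $G(V,E)$ are simple and have $n$ vertices. The
neighborhood of $u$ is $N(u)$, and the {\em codegree} of two distinct vertices
$u,v$ is $|N(u)\cap N(v)|$. We write $t(u)$ and $t(u,v)$ for the number of
triangles through a vertex $u$ and an edge $(u,v)$. Thus $t(u,v)$ is the codegree
of $u$ and $v$. For $S\subseteq V$ put $s=|S|$ and $\bar S=V\setminus S$. An edge
or a triangle is {\em cut} if it meets both $S$ and $\bar S$. There are
$e(S:\bar S)$ cut edges, $t(S:\bar S)$ cut triangles, and $e(S)$ edges inside $S$.

\section{Related Work}
\label{sec:related}

\spara{Triangle conductance.} The notion is due to Benson, Gleich, and Leskovec
\cite{BGL} and to Tsourakakis et al.\ \cite{TPM}. Both papers reweight each edge
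by $t(u,v)$ and rely on the fact that a cut triangle has exactly two cut edges.
We use this fact too.

\spara{Triangle expansion of random graphs.} The proof in \cite{TPM} fixes $S$
and applies the tail bound for read-$k$ families of Gavinsky, Lovett, Saks, and
Srinivasan \cite{GLSS} to the cut triangles. It then bounds the triangles inside
$S$, in two cases according to the size of $S$. Each estimate is followed by a
union bound over sets.

The theorem can also be deduced from spectral results, together with the
concentration of the counts $t(u)$. Paul, Milenkovic, and Chen \cite{PMC} show
that the reweighted adjacency matrix is close to its mean in operator norm, using
$\epsilon$-nets and concentration inequalities of Warnke. Alternatively, one can
combine the spectral gap of random graphs \cite{HKP}, applied inside each
neighborhood, with Oppenheim's local-to-global theorem \cite{Opp}. These routes
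give more information, at the price of heavier tools.

\spara{Codegrees and edge expansion.} That degrees and codegrees control the
distribution of edges goes back to Thomason \cite{Tho}; see also Chung, Graham,
and Wilson \cite{CGW}. Proposition~\ref{prop:sharp} uses this second moment
method. Bounding a cut by counting the paths across it is the canonical path idea
of Jerrum and Sinclair \cite{JS}, and our count \eqref{eq:paths} of paths of
length two appears in Gao, Isaev, and McKay \cite[proof of Lemma~A.1]{GIM}.
Chernoff's bound is applied to the weights $t(u,v)$ already in the planted
partition example of \cite{TPM}. What we add is the observation that one codegree
bound can be used twice, first to produce cut edges and then to complete them to
cut triangles, and that this replaces all the tools above.

\section{Theoretical Foundations}
\label{sec:foundations}

\subsection{Preliminaries}

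Following \cite{TPM}, let $\vol_2(S)=\sum_{u\in S}|N(u)|$ and
$\vol_3(S)=\sum_{u\in S}t(u)$, and define the triangle conductance of a set and
of the graph by
\[
\phi_3(S)=\frac{t(S:\bar S)}{\vol_3(S)},\qquad
\phi_3(G)=\min_{\emptyset\ne S\subsetneq V}
\frac{t(S:\bar S)}{\min(\vol_3(S),\vol_3(\bar S))}.
\]
Every cut triangle has a vertex in $S$, so $\phi_3(S)\le1$.

The only probabilistic result we quote is Chernoff's bound
\cite[Corollary~2.3]{JLR}: if $X$ is binomial and $0<\epsilon\le1$, then
\begin{equation}
\label{eq:chernoff}
\Pr\big[\,|X-\mathbb{E}X|\ge\epsilon\,\mathbb{E}X\,\big]
\le 2e^{-\epsilon^2\mathbb{E}X/3}.
\end{equation}

\subsection{Triangle expanders}

\begin{definition}[\cite{TPM}]
A graph is a triangle expander if $\phi_3(S)=\Theta(1)$ uniformly over all sets
$S$ with $1\le s\le n/2$.
\end{definition}

\noindent Since $\phi_3(S)\le1$, only a lower bound is needed.

\begin{theorem}
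\label{thm:main}
Let $G\sim G(n,p)$, where $p=\log n/n^{1/3}$ or, more generally,
$np^2/\log n\to\infty$. With high probability, $\phi_3(S)\ge\frac14-o(1)$ for all
$S$ with $1\le s\le n/2$. In particular, $G$ is a triangle expander.
\end{theorem}

\noindent One side of every cut has at most $n/2$ vertices, so the same lower
bound holds for $\phi_3(G)$. A few more lines show that the true constant is
$\frac12$.

\begin{proposition}
\label{prop:sharp}
Under the same assumptions, with high probability $\phi_3(S)=1-s/n+o(1)$
uniformly over all nonempty $S\subseteq V$.
\end{proposition}

\subsection*{Proof of Theorem~\ref{thm:main}}

\noindent\underline{Three double counts.}
Consider any graph with maximum degree $\Delta$ whose codegrees all lie in
$[a,b]$, where $a>0$, and any set $S$ with $1\le s\le n/2$.

Each pair $u\in S$, $v\in\bar S$ is joined by at least $a$ paths of length two.
Every such path contains a cut edge, and an edge lies on at most $2\Delta$ paths
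of length two. Hence
\begin{equation}
\label{eq:paths}
a\,s(n-s)\le 2\Delta\,e(S:\bar S).
\end{equation}
Each cut edge lies in at least $a$ triangles, all of them cut, and a cut triangle
has exactly two cut edges. Hence
\begin{equation}
\label{eq:cut}
a\,e(S:\bar S)\le\sum_{u\in S}\ \sum_{v\in N(u)\cap\bar S}t(u,v)=2\,t(S:\bar S).
\end{equation}
Each triangle through $u$ has two edges at $u$. Hence
\begin{equation}
\label{eq:vol}
2\,\vol_3(S)=\sum_{u\in S}\ \sum_{v\in N(u)}t(u,v)\le s\Delta b.
\end{equation}
Together these give
\begin{equation}
\label{eq:det}
\phi_3(S)\ \ge\ \frac{a\,e(S:\bar S)}{s\Delta b}
\ \ge\ \frac{a^2(n-s)}{2b\Delta^2}\ \ge\ \frac{a^2n}{4b\Delta^2}.
\end{equation}

\noindent\underline{Degrees and codegrees of $G(n,p)$.}
Each codegree has distribution $\mathrm{Bin}(n-2,p^2)$, with mean
$\mu=(n-2)p^2$. Each degree has distribution $\mathrm{Bin}(n-1,p)$, with mean at
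least $\mu$. Put $\epsilon=3\sqrt{(\log n)/\mu}=o(1)$. By \eqref{eq:chernoff},
each of these at most $n^2$ variables is within a factor $1\pm\epsilon$ of its
mean, except with probability at most $2n^{-3}$. So with probability at least
$1-2/n$ all of them are. Then $\Delta=(1+o(1))np$, we may take
$a,b=(1+o(1))np^2$, and the right side of \eqref{eq:det} is
\[
(1+o(1))\,\frac{(np^2)^2\,n}{4\,np^2\,(np)^2}=\frac14+o(1).
\qquad\blacksquare
\]

\subsection*{Proof of Proposition~\ref{prop:sharp}}

We work on the same event, and all error terms are uniform in $S$. Every weight
$t(u,v)$ is $(1+o(1))np^2$, so the two identities in \eqref{eq:cut} and
\eqref{eq:vol}, which hold for every $S$, give
\[
\phi_3(S)=(1+o(1))\frac{e(S:\bar S)}{\vol_2(S)}
=1-\frac{2e(S)}{\vol_2(S)}+o(1).
\]
For $x\in V$ let $d_x=|N(x)\cap S|$. Then
$\sum_x d_x=\vol_2(S)=(1+o(1))nps$, and
\[
\sum_x d_x^2=\sum_{u,v\in S}|N(u)\cap N(v)|\le(1+o(1))np^2s^2+2nps,
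\]
where the last term accounts for $u=v$. Expanding the square, and using $s\le n$
and $np\to\infty$,
\[
\sum_x(d_x-ps)^2\le o(np^2s^2)+2nps=o(n^2p^2s).
\]
By Cauchy--Schwarz,
$|2e(S)-ps^2|=\big|\sum_{x\in S}(d_x-ps)\big|=o(nps)$. Therefore
$2e(S)/\vol_2(S)=s/n+o(1)$. $\blacksquare$

\subsection{Triangle spectral clustering}

Let $H$ be the graph $G$ with edge weights $t(u,v)$. As in
\cite[Theorem~2]{TPM}, suppose that its normalized Laplacian is defined (every
vertex lies in a triangle) and has second smallest eigenvalue $\lambda>0$. Let
$D=\mathrm{diag}(2t(u))$ be the degree matrix of $H$, let $L$ be its combinatorial
Laplacian, and let $f\ne0$ satisfy $Lf=\lambda Df$. The spectral algorithm sorts
the vertices by $f$ and returns the prefix cut that minimizes the ratio in the
definition of $\phi_3(G)$. Call this ratio $\phi^*$. The following is the
guarantee of \cite{BGL,TPM}, with $4/3$ in place of $\sqrt2$.

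\begin{theorem}
\label{thm:cheeger}
$\lambda/2\le\phi_3(G)\le\phi^*\le\frac43\sqrt\lambda$.
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm:cheeger}}

We follow the standard proof of Cheeger's inequality \cite[Chapter~2]{Chung}, but
sum over triangles instead of edges. If a vector $y$ takes the values
$\alpha,\beta,\gamma$ on a triangle $T$, put
$Q_T=(\alpha-\beta)^2+(\beta-\gamma)^2+(\alpha-\gamma)^2$ and
$M_T=\alpha^2+\beta^2+\gamma^2$. Then $y^\top Ly=\sum_TQ_T$ and
$y^\top Dy=2\sum_TM_T$.

\smallskip
\noindent\underline{Lower bound.}
Let $S$ be the side of an optimal cut with
$\sigma=\vol_3(S)/\vol_3(V)\le\frac12$, and let
$y=\mathbf 1_S-\sigma\mathbf 1$. Since $y^\top D\mathbf 1=0$,
\[
\lambda\le\frac{y^\top Ly}{y^\top Dy}
=\frac{2\,t(S:\bar S)}{2(1-\sigma)\vol_3(S)}\le2\phi_3(G).
\]

\noindent\underline{Upper bound.}
As $f^\top D\mathbf 1=0$, the vector $f$ takes both signs. Replacing $f$ by $-f$
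if necessary, assume $\vol_3(\{f>0\})\le\vol_3(V)/2$, and now take
$y=\max(f,0)$. Wherever $y(u)>0$ we have
$(Ly)(u)\le(Lf)(u)=\lambda(Dy)(u)$. Multiplying by $y(u)$ and summing gives
$\sum_TQ_T\le2\lambda\sum_TM_T$.

Order the values of $y$ on $T$ as $\alpha\ge\beta\ge\gamma\ge0$, and put
$\xi=\alpha-\beta$ and $\eta=\beta-\gamma$. Expanding shows that
\begin{align*}
\alpha(3\xi+\eta)+\beta(2\xi+2\eta)+\gamma(\xi+3\eta)&=3(\alpha^2-\gamma^2),\\
(3\xi+\eta)^2+(2\xi+2\eta)^2+(\xi+3\eta)^2&=8Q_T-2(\xi-\eta)^2.
\end{align*}
So $\alpha^2-\gamma^2\le\frac13\sqrt{8Q_TM_T}$ by Cauchy--Schwarz. The set
$S_r=\{u:y(u)^2>r\}$ cuts $T$ exactly when $\gamma^2\le r<\alpha^2$. With
$R=\max_u y(u)^2$, a second use of Cauchy--Schwarz gives
\[
\int_0^R t(S_r:\bar S_r)\,dr\le\frac13\sum_T\sqrt{8Q_TM_T}
\le\frac43\sqrt\lambda\sum_TM_T
=\frac43\sqrt\lambda\int_0^R\vol_3(S_r)\,dr.
\]
Hence $\phi_3(S_r)\le\frac43\sqrt\lambda$ for some $r\in(0,R)$. This set is
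nonempty, has at most half of the triangle volume, and defines one of the cuts
that the algorithm examines. $\blacksquare$

\section{Conclusion}
\label{sec:concl}

At the density considered in \cite{TPM}, triangle expansion follows from degrees
and codegrees alone. Inequality \eqref{eq:det} is deterministic, so it also gives
a certificate of triangle expansion that can be read off the square of the
adjacency matrix. It applies to explicit graphs as well: a Paley graph has
$\Delta=(n-1)/2$, $a=(n-5)/4$, and $b=(n-1)/4$, and so it is a triangle expander.

The method needs every two vertices to have a common neighbor, which in $G(n,p)$
fails for $p\ll\sqrt{\log n/n}$. It therefore does not address the density
$p=\log n/n^{2/3}$ of Conjecture~1 in \cite{TPM}. A natural question is whether
counting longer chains of triangles gives an equally simple certificate there.

\end{document}
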